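# Incremental Slip with Filtering: A Courant Condition for Sliding Contact of Elastic Layers and How to Remove It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-static contact with large sliding can be simulated by freezing the normals and the pairing of the surfaces at the start of each load step, so that a step is one convex quadratic program. Petrides et al. use this incremental slip scheme as the outer loop of a solver whose inner loops are designed to be mesh independent. We ask whether the number of load steps can be mesh independent as well. We answer the question for two periodic, linearly elastic layers in three dimensions, with a common Poisson ratio and mortar constraints. Although it is implicit and has no inertia, the scheme obeys a Courant condition. On uniform meshes and at small pressure, steady sliding is linearly unstable once $\sqrt3\,\theta(|s_1|+|s_2|)/h$ exceeds one by a fixed margin. Here $s$ is the slip per step and $\theta$ is the share of the compliance held by the body that supplies the normal. In the small-slope limit, there are $C^\infty$ profiles for which the computed force after two sliding steps tends to infinity under refinement, for every step size and every quasi-uniform mesh family. We then remove the restriction by filtering the frozen geometry, still with one quadratic program per step. Suppose the exact solution has small surface slopes, surface strains and pressure, and is as regular as at a Hertzian contact edge. Then the filtered scheme has error $O(h+\tau)$, with no relation between the mesh size $h$ and the step $\tau$, and no limit on the sliding distance.

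## 1. Introduction

In forming, sealing and many other applications, two bodies slide over distances much larger than the elements that resolve their contact. The nonpenetration constraint is then nonlinear, since the normal and the pairing of opposite points both depend on the unknown displacement. In this paper we show that a natural way of linearizing this constraint ties the load step to the mesh size. We also introduce a modification, incremental slip with filtering, that removes the tie.

The scheme we study is that of Petrides et al. [1]. They fix the mortar geometry at the beginning of each load step and solve the resulting quadratic program (QP) by an interior-point (IP) method, preconditioned by algebraic multigrid with filtering (AMGF). They note that large sliding then calls for more steps, and they run their ironing benchmark with ten steps on six meshes of up to about 300 million unknowns. Their study of mesh dependence concerns the IP and Krylov iterations. It leaves open whether the number of load steps may stay fixed as the mesh is refined.

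Large-sliding mortar problems are usually solved to convergence within each step, by Newton's method [2], by a trust-region method [3], or by a fixed-point iteration on the geometry [4]. Methods that follow a parametric program with one convex subproblem per step have a general theory [5]. Its constants involve the Lipschitz constant of the constraint Jacobian, which here grows under refinement. The a priori estimates for finite element contact in [6, 7, 8] are uniform in the mesh but assume a fixed normal and pairing. Lagging the geometry is known to destabilize free surfaces in Stokes flow [9], through gravity rather than slip. We are not aware of an earlier Courant condition for incremental slip, or of a mesh-uniform error bound for a large-sliding two-body scheme.

The mechanism is simple. In the linearized gap, the old normal multiplies the new slip. That normal contains the gradient of the old displacement, so each step differentiates the result of the previous one. We prove three results for periodic elastic layers.

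- On uniform meshes at small pressure, we determine the linear stability threshold for steady sliding. The constant is sharp when the slip is a whole number of elements (Theorem 3.1).
- In the small-slope limit, the inequality constraints do not contain the instability. For suitable smooth data the computed force diverges after two sliding steps (Theorem 4.1).
- If the frozen geometry is smoothed over a width proportional to $(h+\tau)^{2/3}$, the scheme converges with order $h+\tau$ to small, regular solutions of the nonlinear problem (Theorem 5.3).

Contact surfaces are often smoothed at the scale of one element to make the normal continuous [10]. Our filter is wider and has a different purpose. It compensates for a lost derivative, as in the Nash–Moser method [11].

Section 2 formulates the problem and the scheme. Section 3 treats steady sliding, and Section 4 proves the divergence. Section 5 introduces and analyzes the filtered scheme. Section 6 discusses its cost, and Section 7 concludes.

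## 2. Contact problem formulation and load stepping

### 2.1. Contact constraints with large sliding

Let $\Gamma=\mathbb R^2/\mathbb Z^2$, $\Omega_1=\Gamma\times(0,1)$ and $\Omega_2=\Gamma\times(-1,0)$. The layers are homogeneous and isotropic, with Young moduli $E_1,E_2$ and a common Poisson ratio $\nu\in(-1,\frac12)$. We set
$$\theta=\frac{E_2}{E_1+E_2}.$$
The outer face of $\Omega_2$ is fixed. The outer face of $\Omega_1$ is translated by $r(t)\in\mathbb R^3$, and we measure $u_1$ relative to this translation.

Let $U$ be the space of $H^1$ pairs $u=(u_1,u_2)$ that vanish on the outer faces. The elasticity form is $a$, and $\|v\|_a^2=a(v,v)$. We write $\|\cdot\|_\alpha$ for the norm of $H^\alpha(\Gamma)$ and $\langle\cdot,\cdot\rangle$ for the duality on $\Gamma$. Smooth profiles $\psi_1,\psi_2$ describe the initial gap, so the contact surfaces $x=x[t,u]$ are
$$x_1(X)=(X,\psi_1(X))+r(t)+u_1(X),\qquad x_2(X)=(X,\psi_2(X))+u_2(X).$$

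A *geometry* is a pair $y=(y_1,y_2)$ of Lipschitz maps $\mathbb R^2\to\mathbb R^3$ with $y_i-(X,0)$ periodic. Write $y_i=(\chi_i,z_i)$ for the horizontal part and the height. When each $\nabla\chi_i$ is close to the identity, $y$ defines a pairing, a normal to side 1, and a normal jump:
$$\pi_y=\chi_2^{-1}\circ\chi_1,\qquad n_y=\big(-(\nabla\chi_1)^{-\top}\nabla z_1,\ 1\big),\qquad B_yv=n_y\cdot(v_1-v_2\circ\pi_y).$$
We apply $B_y$ both to displacements and to geometries. In particular, $g=B_xx$ is the vertical gap. Given a load $F(t)\in U'$, the frictionless contact problem is
$$a(u,v)=F(t;v)+\langle\lambda,B_xv\rangle\quad\forall v\in U,\qquad \lambda\ge0,\quad g\ge0,\quad\lambda g=0, \tag{2.1}$$
with $x=x[t,u]$.

### 2.2. Finite element formulation

Each layer has its own shape-regular, quasi-uniform mesh of size comparable to $h$. We use linear elements on tetrahedra or trilinear elements on boxes, and call the space $U_h\subset U$. Let $\Lambda_h$ be the scalar trace space of side 1, with nodal basis $\varphi_A$, masses $m_A=\int\varphi_A$ and nonnegative cone $\Lambda_h^+$. All integrals are exact.

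For a geometry $y$, let $N_y=\partial_1y_1\times\partial_2y_1$, and let $n_A$ be the unit vector along $\int\varphi_AN_y$. The mortar gap with frozen geometry $y$ is
$$g_A(y;x)=n_A\cdot\int_\Gamma\varphi_A\,(x_1-x_2\circ\pi_y)\,|N_y|\,dX.$$

**Definition 2.1 (incremental slip).** Given $x_h^k=x[t_k,u_h^k]$, the next displacement $u_h^{k+1}$ minimizes $\frac12a(v,v)-F(t_{k+1};v)$ over $v\in U_h$, subject to $g_A(x_h^k;x[t_{k+1},v])\ge0$ for all $A$.

This is the scheme of [1, Sections 2 and 4], with two details made definite. The nodal normal is an area-weighted average, and points are paired vertically.

### 2.3. Estimates for a fixed geometry

Constants $C$ depend on the elastic constants and the mesh regularity, but never on $h$. The $L^2$ projection $\Pi_h$ onto $\Lambda_h$ is stable in $H^{1/2}$, and discrete traces have bounded discrete extensions. This gives the standard bounds
$$\|\mu\|_{1/2}\le Ch^{-1}\|\mu\|_{-1/2},\qquad \|\mu\|_{-1/2}\le C\sup_{(w\mathbf e_3,0)\in U_h}\frac{\langle\mu,w\rangle}{\|(w\mathbf e_3,0)\|_U}\qquad(\mu\in\Lambda_h). \tag{2.2}$$
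Let $I_h$ be the nodal interpolant and $R_h$ the $a$-orthogonal projection onto $U_h$. The operator
$$Q_hf=\sum_Am_A^{-1}\langle f,\varphi_A\rangle\varphi_A$$
is symmetric and preserves positivity and integrals. For $|\alpha|<1$ it is uniformly bounded on $H^\alpha$ and converges strongly to the identity.

The next two lemmas follow Falk [12]. As in [8], complementarity is used locally, with no hypothesis on the contact set.

**Lemma 2.2 (positive approximation).** Let $0\le\alpha\le1$. Then $\|\lambda-Q_h\lambda\|_{-1/2}\le Ch^{\alpha+1/2}\|\lambda\|_\alpha$. If $\lambda\ge0$, $g\ge0$ and $\lambda g=0$, then also $\langle Q_h\lambda,g\rangle\le Ch^{\alpha+3/2}\|\lambda\|_\alpha\|\nabla g\|_{1/2}$.

*Proof.* The kernel $k_h(X,Y)=\sum_Am_A^{-1}\varphi_A(X)\varphi_A(Y)$ of $Q_h$ is symmetric and integrates to one in each variable. It lies between $0$ and $Ch^{-2}$ and vanishes for $|X-Y|>Ch$. Hence
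$$\langle\lambda-Q_h\lambda,\phi\rangle=\tfrac12\iint k_h(X,Y)\,(\lambda(X)-\lambda(Y))(\phi(X)-\phi(Y)).$$
The first bound follows from Cauchy–Schwarz and $\|f(\cdot+Z)-f\|_0\le C|Z|^\alpha\|f\|_\alpha$.

For almost every pair with $g(X)\lambda(Y)>0$, we have $\lambda(X)=0$, $g(Y)=0$ and $\nabla g(Y)=0$. Therefore
$$g(X)\lambda(Y)\le|g(X)-g(Y)-\nabla g(Y)\cdot(X-Y)|\;|\lambda(X)-\lambda(Y)|.$$
Integrate against $k_h$, and use $\|g(\cdot+Z)-g-Z\cdot\nabla g\|_0\le C|Z|^{3/2}\|\nabla g\|_{1/2}$. ∎

Now let $B:U\to H^{1/2}$ be bounded, with $B(w\mathbf e_3,0)=w|_\Gamma$. Consider the problem
$$a(u,v)=F(v)+\langle\lambda,Bv\rangle\ \ \forall v\in U,\qquad \lambda\ge0,\quad g:=Bu+f\ge0,\quad\langle\lambda,g\rangle=0, \tag{2.3}$$
and its discretization with data $F_h,f_h$. The latter seeks $u_h\in U_h$ and $\lambda_h\in\Lambda_h^+$ such that, with $g_h=Bu_h+f_h$,
$$a(u_h,v)=F_h(v)+\langle\lambda_h,Bv\rangle\ \ \forall v\in U_h,\qquad\langle\varphi_A,g_h\rangle\ge0\ \ \forall A,\qquad\langle\lambda_h,g_h\rangle=0. \tag{2.4}$$
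These are the optimality conditions of a strictly convex QP. Its constraints are linearly independent by (2.2), so the solution exists and is unique.

**Lemma 2.3 (comparison).** With $C$ depending also on $\|B\|$, we have $\|u_h-R_hu\|_U+\|\lambda_h-\lambda\|_{-1/2}\le C\eta$, where
$$\eta=\|\lambda-Q_h\lambda\|_{-1/2}+\langle Q_h\lambda,g\rangle^{1/2}+\|B(u-R_hu)\|_{1/2}+\|F-F_h\|_{U'}+\sup_{\mu\in\Lambda_h}\frac{\langle\mu,f-f_h\rangle}{\|\mu\|_{-1/2}}.$$

*Proof.* Put $e=u_h-R_hu$ and $\mu=\lambda_h-Q_h\lambda$. For $v\in U_h$,
$$|a(e,v)-\langle\mu,Bv\rangle|\le C\eta\|v\|_U,$$
so (2.2) gives $\|\mu\|_{-1/2}\le C(\|e\|_U+\eta)$. Moreover,
$$Be=(g_h-g)+B(u-R_hu)+(f-f_h),$$
and the sign conditions give $\langle\mu,g_h-g\rangle\le\langle Q_h\lambda,g\rangle\le\eta^2$. Taking $v=e$, we obtain $\|e\|_U^2\le C\eta(\|e\|_U+\eta)$. Both bounds follow. ∎

## 3. Steady sliding model problem

Take $\psi_1=\psi_2=0$, $F=0$ and $r(t_k)=(ks,-d)$, where $s\in\mathbb R^2$ is the slip per step and $d>0$. Both layers are meshed by cubes of side $h$, with $1/h$ divisible by three.

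The exact solution is a uniform compression $\bar u$, with a constant pressure $p>0$ proportional to $d$. The scheme reproduces it: if $u_h^k=\bar u$, then $u_h^{k+1}=\bar u$. Let $G_k$ be the derivative of the map $u_h^k\mapsto u_h^{k+1}$ at $\bar u$. Define the Courant number
$$\mathrm{Co}=\sqrt3\,\theta\,\frac{|s_1|+|s_2|}{h}.$$

**Theorem 3.1 (Courant condition).** Let $0<\eta<1$. There are $p_0,C_\eta>0$, depending only on $\eta$ and the elastic constants, such that the following holds for $0<p\le p_0$ and all $h,s,k$.

(a) If $\mathrm{Co}\ge1+\eta$, then $\|G_{k-1}\cdots G_0\|_a\ge(\mathrm{Co}-\eta/2)^k$.

(b) If $\mathrm{Co}\le1-\eta$ and $s\in h\mathbb Z^2$, or if $\mathrm{Co}\le(1-\eta)\theta$, then $\|G_{k-1}\cdots G_0\|_a\le C_\eta(1-\eta/2)^k$.

The proof rests on an explicit form of $G_k$. Write $f^\sharp=f(\cdot+ks)$ and $[v]=v_1-v_2^\sharp$. A prime denotes the horizontal part of a vector.

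**Lemma 3.2 (linearized step).** The derivative $G_k$ exists. Let $\dot u\in U_h$, and let $w$ be the trace of $\dot u_{1,3}$. Then $\dot u^+=G_k\dot u$ and some $\dot\lambda\in\Lambda_h$ satisfy
$$a(\dot u^+,v)=\langle\dot\lambda,[v]_3\rangle+p\,\rho_k(\dot u,v),\qquad\langle\mu,[\dot u^+]_3\rangle=\langle\mu,s\cdot\nabla w\rangle \tag{3.1}$$
for all $v\in U_h$ and $\mu\in\Lambda_h$. Here $\rho_k$ is bilinear, and $|\rho_k(\dot u,v)|\le C\|\dot u\|_a\|v\|_a$ uniformly in $h,s,k$.

*Proof.* At $\bar u$ we have $\pi_y(X)=X+ks$, $n_A=\mathbf e_3$ and $|N_y|=1$. Their first variations are, respectively,
$$[\dot u]',\qquad -m_A^{-1}\int\varphi_A\,(\nabla w,0),\qquad\operatorname{div}\dot u_1'.$$
For $v\in U_h$, the function $v_2\circ\pi_y$ is differentiable in $L^1$ with respect to $\dot u$. Indeed, its Taylor remainder is $O(|\dot u|^2)$ except on an $O(|\dot u|)$ neighborhood of the mesh lines, where it is $O(|\dot u|)$.

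Consider the optimality system with all constraints active. It is nonsingular at $\bar u$, and all its multipliers equal $p>0$. It therefore gives the solution of the QP near $\bar u$, and we may differentiate it.

In the constraint, the unperturbed value of $x_1-x_2\circ\pi_y$ is $(s,0)$. Varying $\pi_y$ or $|N_y|$ produces horizontal vectors, which $\mathbf e_3$ annihilates. Varying $n_A$ produces $-\langle\varphi_A,s\cdot\nabla w\rangle$. This proves the second equation in (3.1). The first holds with
$$\rho_k(\dot u,v)=-\langle\nabla w,Q_h[v]'\rangle+\langle\operatorname{div}\dot u_1',[v]_3\rangle-\langle\nabla v_{2,3}^\sharp,[\dot u]'\rangle.$$
Each term pairs a first derivative of a trace, which lies in $H^{-1/2}$, with a function bounded in $H^{1/2}$. This gives the bound. ∎

*Proof of Theorem 3.1.* Let $G_k^0$ be the operator defined by (3.1) with the term $p\rho_k$ omitted. The vector $(G_k-G_k^0)\dot u$ satisfies the homogeneous constraint. Testing with it gives
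$$\|G_k-G_k^0\|_a\le C_3\,p,$$
where $C_3$ depends only on the elastic constants.

For $w\in\Lambda_h$, let $|w|_E^2$ be the least energy of a discrete displacement of $\Omega_1$ with vertical trace $w$. Thus $|w|_E\le\|\dot u\|_a$. By reflection, the corresponding energy in $\Omega_2$ is $(E_2/E_1)|w|_E^2$.

All our operators and forms commute with translations by $h\mathbb Z^2$. They therefore decouple over discrete Fourier modes. For $\phi_\xi=\sum_Ae^{i\xi\cdot X_A}\varphi_A$ we have
$$\Pi_h(s\cdot\nabla\phi_\xi)=i\,t(\xi)\phi_\xi,\qquad t(\xi)=\sum_{j=1}^2\frac{s_j}{h}\,\frac{3\sin\xi_jh}{2+\cos\xi_jh}.$$
The maximum of $|t|$ is $\mathrm{Co}/\theta$, attained at a mode $\xi^*$ with $\xi_j^*h=\pm2\pi/3$. Also $\Pi_h\phi_\xi^\sharp=\alpha\phi_\xi$ with $|\alpha|\le1$, and $|\alpha|=1$ if $s\in h\mathbb Z^2$.

In one mode, the vertical traces $w^+,z^+$ of $G_k^0\dot u$ minimize $|w^+|_E^2+(E_2/E_1)|z^+|_E^2$ subject to $w^+-\alpha z^+=itw$. Hence
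$$w^+=i\,\Theta\,t\,w,\qquad\|G_k^0\dot u\|_a^2=\Theta^{-1}|w^+|_E^2,\qquad\Theta=\frac1{1+|\alpha|^2E_1/E_2}\in[\theta,1]. \tag{3.2}$$
From now on, $w^+$ refers to $\dot u^+=G_k\dot u$.

(a) Work in the mode $\xi^*$, where $\gamma:=\Theta|t|\ge\mathrm{Co}$. Put $K=2\theta^{-1/2}+1$ and require $C_3Kp\le\eta/2$. If $\|\dot u\|_a\le K|w|_E$, then (3.2) gives
$$|w^+|_E\ge(\gamma-\eta/2)|w|_E\ge\tfrac\gamma2|w|_E,\qquad\|\dot u^+\|_a\le\big(\theta^{-1/2}+\tfrac12\big)\gamma|w|_E\le K|w^+|_E.$$
So this cone is invariant, and $|w|_E$ grows by at least $\mathrm{Co}-\eta/2$ per step. Start from a least-energy extension, for which $\|\dot u\|_a=|w|_E$. Complexification does not change the operator norm, so (a) follows.

(b) Under either hypothesis, $\Theta|t|\le1-\eta$ in every mode. Hence
$$|w^+|_E\le(1-\eta)|w|_E+C_3p\|\dot u\|_a,\qquad\|\dot u^+\|_a\le\theta^{-1/2}|w|_E+C_3p\|\dot u\|_a.$$
Let $\beta=\eta\theta^{1/2}/2$ and require $4C_3p\le\beta$. Then the norm $|w|_E+\beta\|\dot u\|_a$ contracts by the factor $1-\eta/2$. It is equivalent to $\|\dot u\|_a$, which proves (b). ∎

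**Remark 3.3.** For bodies of equal stiffness, instability sets in by the time the slip along an axis reaches about $1.15$ elements per step. In the ironing test of [1], the normal comes from a die 1000 times stiffer than the slab, so $\theta\approx10^{-3}$. Theorem 3.1 does not cover that test. It does suggest that this contrast is the reason ten steps sufficed on every mesh.

## 4. Divergence under mesh refinement

A linear instability might saturate once contact is lost, and smooth data might fail to excite it. We now show that neither protection is available in general.

Take $F=0$, profiles $\varepsilon\psi_i$, the loading $r(t)=(t,0,-\varepsilon d\,t)$, and $t_k=k\tau$. The state $u_h^0$ is computed by one pressing step, namely the QP of Definition 2.1 at $t=0$ with the undeformed geometry frozen. Two sliding steps follow. Let $W_{h,\varepsilon}$ be the total vertical contact force computed at $t_2$.

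**Theorem 4.1 (divergence).** For any elastic constants as in Section 2, there are $\psi_1,\psi_2\in C^\infty(\Gamma)$ and $d>0$ with the following property. For every $\tau>0$ and every family of meshes as in Section 2.2,
$$\lim_{h\to0}\ \lim_{\varepsilon\to0}\ \varepsilon^{-1}W_{h,\varepsilon}=+\infty.$$

The correct small-slope problem at time $t$ is (2.3) with $F=0$ and the smooth function $f=\psi_1-\psi_2(\cdot+t\mathbf e_1)-dt$. Its force is finite, so the divergence is caused by the scheme.

We use three lemmas. The first identifies the inner limit, the second constructs the profiles, and the third controls the discretization error. Superscripts $0,1,2$ on the unknowns and data are step indices. Put $\sigma_0=\sigma_1=0$, $\sigma_2=\tau$ and
$$B^kv=v_{1,3}-v_{2,3}(\cdot+\sigma_k\mathbf e_1).$$

**Lemma 4.2 (small-slope limit).** Fix $h$ and let $\varepsilon\to0$. The displacements and multipliers of step $k$, divided by $\varepsilon$, converge to the solution $(u_h^k,\lambda_h^k)$ of (2.4) with $B=B^k$, $F_h=0$ and
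$$f_h^0=\psi_1-\psi_2,\qquad f_h^k=\psi_1-\psi_2(\cdot+\sigma_k\mathbf e_1)-k\tau d-\tau\partial_1(\psi_1+w_h^{k-1})\quad(k=1,2).$$
Here $w_h^k$ is the trace of $(u_h^k)_{1,3}$. In particular, $\varepsilon^{-1}W_{h,\varepsilon}\to\int_\Gamma\lambda_h^2$.

*Proof.* We argue by induction on $k$. The frozen geometry $y$ has $\pi_y=X+\sigma_k\mathbf e_1+O(\varepsilon)$ and $|N_y|=1+O(\varepsilon)$. For $k\ge1$,
$$n_A=\mathbf e_3-\varepsilon\,m_A^{-1}\int\varphi_A\big(\nabla(\psi_1+w_h^{k-1}),0\big)+o(\varepsilon).$$
For $x=x[t_k,\varepsilon v]$, the horizontal part of $x_1-x_2\circ\pi_y$ is $\tau\mathbf e_1+O(\varepsilon)$ if $k\ge1$, and $O(\varepsilon)$ if $k=0$. Its vertical part is
$$\varepsilon\big(B^kv+\psi_1-\psi_2(\cdot+\sigma_k\mathbf e_1)-k\tau d\big)+O(\varepsilon^2).$$
So the affine functions $v\mapsto\varepsilon^{-1}g_A(y;x)$ converge to $v\mapsto\langle\varphi_A,B^kv+f_h^k\rangle$. The solution and multipliers of a strictly convex QP with linearly independent constraints depend continuously on its coefficients. ∎

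Define $(u^k,\lambda^k)$, $w^k$ and $f^k$ for $k=0,1$ by the same recursion, with (2.3) in place of (2.4). If $a(u,\cdot)=\langle\lambda,B^k\cdot\rangle$, then $B^ku=\mathcal N\lambda$, where $\mathcal N$ is the joint compliance of the layers. By reflection, the trace of $u_{1,3}$ is $\theta\mathcal N\lambda$.

The operator $\mathcal N$ is a positive Fourier multiplier. Separation of variables gives the half-space symbol [13], up to an exponentially small contribution from the outer faces:
$$\widehat{\mathcal N}(\xi)=\frac{c_*}{|\xi|}+O(e^{-|\xi|})\quad(|\xi|\to\infty),\qquad c_*=2(1-\nu^2)\Big(\frac1{E_1}+\frac1{E_2}\Big). \tag{4.1}$$

**Lemma 4.3 (profiles).** There are $\psi_1,\psi_2\in C^\infty$ and $d>0$ such that, for every $\tau>0$, steps 0 and 1 have solutions with $\lambda^0\in H^{3/4}$, $\lambda^1\in H^{-1/2}$ and a common gap $g\in H^{3/2}$. Moreover, for $|X_1|<\frac18$,
$$\partial_1w^1=\tfrac12c_*\theta^2\tau\,(-X_1)_+^{-1/2}+O(1). \tag{4.2}$$
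Here $t_+^\alpha$ means $t^\alpha$ for $t>0$ and zero otherwise.

*Proof.* All functions depend only on $X_1\in[-\frac12,\frac12)$. Let $\zeta$ be smooth, even and nonincreasing in $|X_1|$. Take it equal to one for $|X_1|\le\frac18$ and to zero for $|X_1|\ge\frac14$. Set
$$\lambda^0=\zeta\,(X_1)_+^{1/2},\qquad g=\tfrac23c_*\,\zeta\,(-X_1)_+^{3/2},\qquad q=-\theta\,\zeta'\,(X_1)_+^{1/2}.$$
The function $q$ is smooth, nonnegative and not identically zero.

Up to rapidly decreasing terms, the Fourier coefficients of $\zeta\,(\pm X_1)_+^\alpha$ are $\alpha!\,(\pm i\xi)^{-\alpha-1}$, where $\alpha!$ is the gamma function at $\alpha+1$. This gives the stated regularity of $\lambda^0$ and $g$. Since $|\xi|^{-1}(i\xi)^{-3/2}=(-i\xi)^{-5/2}$, it also shows, with (4.1), that $f^0:=g-\mathcal N\lambda^0$ is smooth. Define $d$, $\psi_1$ and $\psi_2$ by
$$d=\int_\Gamma\mathcal Nq>0,\qquad\partial_1\psi_1=\mathcal Nq-d,\qquad\psi_2=\psi_1-f^0.$$
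Then $\lambda^0$ solves step 0 with gap $g$, and $f^1=f^0-\tau\mathcal Nq-\theta\tau\,\partial_1\mathcal N\lambda^0$. Put
$$\lambda^1=\lambda^0+\theta\tau\,\partial_1\lambda^0+\tau q=\zeta\,\Big((X_1)_+^{1/2}+\tfrac12\theta\tau\,(X_1)_+^{-1/2}\Big).$$
We have $\lambda^1\ge0$, $\lambda^1\in H^{-1/2}$, $\mathcal N\lambda^1+f^1=g$ and $\lambda^1g=0$. So $\lambda^1$ solves step 1. Finally, $w^1=\theta\mathcal N\lambda^1$ equals $\theta(g+\theta\tau\,\partial_1g)$ plus a smooth function. Differentiating gives (4.2). ∎

Thus one step turns a Hertzian square-root edge into an inverse square-root singularity. To pass this on to the discrete scheme, we need a trace error smaller than the global error. The argument is that of Nitsche and Schatz [14].

**Lemma 4.4 (trace error).** If $u\in U$ is $H^2$ in each layer, then the traces satisfy $\|u-R_hu\|_{1/2}=o(h)$.

*Proof.* Put $e=u-R_hu$ and $v_h=I_hu-R_hu$. Both are $O(h)$ in $U$. The layers have $H^2$ elliptic regularity, so duality gives $\|e\|_{L^2}=O(h^2)$.

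Let $\omega(X_3)\in[0,1]$ be smooth, equal to one near $\Gamma$, and supported in $|X_3|<\delta$. The product rule and Galerkin orthogonality give
$$a(\omega e,\omega e)\le a\big(e,\omega^2(u-I_hu)\big)+a\big(e,\omega^2v_h-I_h(\omega^2v_h)\big)+C_\omega\|e\|_{L^2}\|e\|_U.$$
The last term is $O(h^3)$. So is the second, by the superapproximation bound $\|\omega^2v_h-I_h(\omega^2v_h)\|_U\le C_\omega h\|v_h\|_U$. For small $h$, the first term is at most
$$Ch^2\|u\|_{H^2}\|u\|_{H^2(|X_3|<2\delta)}+O(h^3),$$
with $C$ independent of $\delta$. Apply the trace inequality to $\omega e$ and divide by $h^2$. Then let $h\to0$, and finally $\delta\to0$. ∎

*Proof of Theorem 4.1.* We use the data of Lemma 4.3.

*Step 0.* Since $\lambda^0\in H^{1/2}$, the displacement $u^0$ is $H^2$ in each layer. Lemma 2.2 with $\alpha=\frac34$ and Lemma 4.4 give $\eta=o(h)$ in Lemma 2.3. Hence $\|w_h^0-w^0\|_{1/2}=o(h)$.

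*Step 1.* For $\mu\in\Lambda_h$, the inverse inequality in (2.2) gives
$$|\langle\mu,f^1-f_h^1\rangle|\le C\tau h^{-1}\|w_h^0-w^0\|_{1/2}\|\mu\|_{-1/2}=o(1)\,\|\mu\|_{-1/2}.$$
The other terms of $\eta$ tend to zero, because $Q_h\lambda^1\to\lambda^1$ in $H^{-1/2}$ and $R_hu^1\to u^1$ in $U$. Hence $w_h^1\to w^1$ in $H^{1/2}$.

*Step 2.* Write $B=B^2$. Let $\mu(X_1)\ge0$ be a fixed smooth bump, rescaled to have integral one and support in $(-2\delta,-\delta)$, with $\delta<\frac1{16}$. Define $v\in U$ and $v_h\in U_h$ by
$$a(v,\cdot)=\langle\mu,B\cdot\rangle\ \text{ on }U,\qquad a(v_h,\cdot)=\langle Q_h\mu,B\cdot\rangle\ \text{ on }U_h.$$
The function $v$ is smooth in each layer, and $\|v_h-I_hv\|_U=O(h)$ by Lemma 2.2. The inverse inequality $\|\cdot\|_{L^\infty}\le Ch^{-1/2}\|\cdot\|_U$ on $U_h$ then shows that $Bv_h\to\mathcal N\mu$ uniformly.

Testing the constraint of step 2 with $Q_h\mu\in\Lambda_h^+$ gives
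$$\|Bv_h\|_{L^\infty}\int_\Gamma\lambda_h^2\ \ge\ \langle\lambda_h^2,Bv_h\rangle=\langle Q_h\mu,Bu_h^2\rangle\ \ge\ \tau\langle Q_h\mu,\partial_1w_h^1\rangle-C,$$
where $C$ is independent of $h$ and $\delta$. By Step 1 and (4.2), the right side has a limit of at least $c\,\delta^{-1/2}-C$, with $c>0$ independent of $\delta$.

On the other hand, (4.1) and the bound $|\hat\mu(\xi)|\le C\min(1,(\delta|\xi|)^{-1})$ give $\|\mathcal N\mu\|_{L^\infty}\le C\log(1/\delta)$. Thus, for small $\delta$,
$$\liminf_{h\to0}\int_\Gamma\lambda_h^2\ \ge\ \frac{c\,\delta^{-1/2}-C}{C\log(1/\delta)}.$$
Let $\delta\to0$ and apply Lemma 4.2. ∎

## 5. Incremental slip with filtering

We return to the nonlinear problem (2.1), with general loads and nonmatching meshes. No small-slope limit is taken in this section.

Fix a smooth, even, nonnegative, compactly supported kernel $\kappa$ on $\mathbb R^2$ with integral one. Let $S_\ell$ be convolution with $\ell^{-2}\kappa(\cdot/\ell)$. It reproduces affine functions, so it maps geometries to geometries. Constants may now depend on $\kappa$.

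**Definition 5.1 (filtered incremental slip).** Given $x_h^k$ and a width $\ell_k$, put $y=S_{\ell_k}x_h^k$. Then $u_h^{k+1}$ minimizes $\frac12a(v,v)-F(t_{k+1};v)$ over $v\in U_h$, subject to
$$\langle\varphi_A,B_y\,x[t_{k+1},v]\rangle\ge0\quad\text{for all }A.$$
Its multiplier is $\lambda_h^{k+1}\in\Lambda_h^+$.

Only the normal and the pairing are filtered. The constraint still acts on the unfiltered surfaces. Since $y$ is smooth, the normal needs no nodal averaging.

To state the hypothesis, we use the square function of Strichartz [15],
$$(\mathcal Dm)(X)^2=\int_\Gamma\frac{|m(X)-m(Y)|^2}{\operatorname{dist}(X,Y)^3}\,dY,\qquad\|m\|_{\mathcal M}=\|m\|_{L^\infty}+\|\mathcal Dm\|_{L^4}.$$
Let $I_0$ be the gradient of $X\mapsto(X,0)$. For a geometry $y$, set
$$|y|_G=\sum_i\|\nabla y_i-I_0\|_{\mathcal M},\qquad|y|_B=\sum_i\sup_{\varrho\ge1}\ \varrho^2\Big(\sum_{\varrho\le|\xi|<2\varrho}|\hat y_i(\xi)|^2\Big)^{1/2}.$$
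Here $\hat y_i$ are the Fourier coefficients of $y_i-(X,0)$, so $|y|_B$ is the seminorm of the Besov space $B^2_{2,\infty}$. Neither quantity is changed by translating one of the bodies.

**Assumption 5.2 (small regular solution).** Problem (2.1) has a solution on $[0,T]$ such that, for some $L\ge1$ and all $t,t'$,
$$\|\lambda(t)\|_{\mathcal M},\ |x(t)|_G,\ |x(t)|_B\le\delta,\qquad\|u(t)\|_{H^2}\le L,\qquad\|x(t)-x(t')\|_{1/2}\le L|t-t'|.$$

**Theorem 5.3 (convergence without a Courant condition).** There are $\delta,C_0>0$, depending only on the elastic constants, the mesh regularity and $\kappa$, with the following property. Let Assumption 5.2 hold with this $\delta$. Let $0=t_0\le t_1\le\dots\le T$ and $\tau_k=t_{k+1}-t_k$. Suppose the widths $\ell_k\in(0,1]$ satisfy
$$\ell_0^{3/2}\ge C_0\|x_h^0-x(0)\|_{1/2},\qquad\ell_{k+1}^{3/2}\ge\tfrac12\ell_k^{3/2}+C_0L(h+\tau_k). \tag{5.1}$$
Then the filtered scheme is well defined, and for all $k\ge1$,
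$$\|u_h^k-u(t_k)\|_U+\|\lambda_h^k-\lambda(t_k)\|_{-1/2}\le\ell_k^{3/2}.$$

In particular, take a constant step $\tau$ and the constant width $\ell^{3/2}=2C_0L(h+\tau)$, assumed to be at most one. If the initial error is at most $2L(h+\tau)$, then the error at every step is at most $2C_0L(h+\tau)$.

The idea of the proof is that a step contracts errors in $H^{1/2}$, provided the frozen geometry is small in the stronger quantity $|\cdot|_G$. The filter maintains this smallness. We first record the properties of $\mathcal M$ and $S_\ell$.

**Lemma 5.4 (multipliers).**

(i) $\|mf\|_{\pm1/2}\le C\|m\|_{\mathcal M}\|f\|_{\pm1/2}$ and $\|mm'\|_{\mathcal M}\le C\|m\|_{\mathcal M}\|m'\|_{\mathcal M}$.

(ii) If $\Phi$ is Lipschitz on a set containing the range of $m$ and the constant $m_0$, then $\|\Phi(m)-\Phi(m_0)\|_{\mathcal M}\le\operatorname{Lip}(\Phi)\,\|m-m_0\|_{\mathcal M}$.

(iii) If $\pi-\mathrm{id}$ is periodic and $\|\nabla\pi-I\|_{L^\infty}\le\frac12$, then composition with $\pi$ is uniformly bounded on $H^{1/2}$ and on $\mathcal M$.

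(iv) $\|m\|_{1/2}\le C\|m\|_{\mathcal M}$ and $\|m\|_{\mathcal M}\le C(\|m\|_{L^\infty}+\|m\|_1)$.

*Proof.* The norm $\|f\|_{1/2}$ is equivalent to $\|f\|_0+\|\mathcal Df\|_0$. Pointwise,
$$\mathcal D(mf)\le\|m\|_{L^\infty}\mathcal Df+|f|\,\mathcal Dm.$$
This gives (i), using $H^{1/2}(\Gamma)\subset L^4$ and duality. Part (ii) is immediate from the definition. For (iii), a change of variables gives $\mathcal D(f\circ\pi)\le C(\mathcal Df)\circ\pi$.

The first bound in (iv) is Hölder's inequality. For the second, Minkowski's inequality gives
$$\|\mathcal Dm\|_{L^4}^2\le\int|Z|^{-3}\|m(\cdot+Z)-m\|_{L^4}^2\,dZ. \tag{5.2}$$
The right side is the squared seminorm of $B^{1/2}_{4,2}$, and $H^1$ embeds in this space in two dimensions. ∎

**Lemma 5.5 (filter).** There is $C_2\ge1$ such that, for any geometries $x,\tilde x$ and $0<\ell\le1$,
$$|S_\ell\tilde x|_G\le|x|_G+C_2\ell^{-3/2}\|\tilde x-x\|_{1/2},\qquad\|S_\ell\tilde x-x\|_{1/2}\le\|\tilde x-x\|_{1/2}+C_2\ell^{3/2}|x|_B.$$

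*Proof.* The operator $S_\ell$ is an average of translations, so it increases neither $\|\cdot\|_{\mathcal M}$ nor $\|\cdot\|_{1/2}$. For periodic $f$, Cauchy–Schwarz gives
$$\|\nabla S_\ell f\|_{L^\infty}\le C\Big(\sum_\xi|\xi|\,|\hat\kappa(\ell\xi)|^2\Big)^{1/2}\|f\|_{1/2}\le C\ell^{-3/2}\|f\|_{1/2}.$$
The same bound holds for $\|\nabla S_\ell f\|_1$. Apply Lemma 5.4(iv) with $f=\tilde x-x$ to obtain the first estimate.

Since $\kappa$ is even, $|1-\hat\kappa(\ell\xi)|\le C\min(1,\ell^2|\xi|^2)$. Summing over dyadic shells,
$$\|S_\ell x-x\|_{1/2}^2\le C|x|_B^2\sum_{j\ge0}2^{-3j}\min\big(1,(2^j\ell)^4\big)\le C\ell^3|x|_B^2.$$
This proves the second estimate. ∎

The next lemma is the key step. Although the normal depends on a derivative of the geometry, its bounds lose no derivative.

**Lemma 5.6 (change of geometry).** There is $\delta_0\in(0,1]$ such that the following holds whenever $|x|_G,\ |y|_G,\ \|\lambda\|_{\mathcal M}\le\delta'\le\delta_0$. We have $\|B_y\|\le C$, $\|\nabla(B_xx)\|_{1/2}\le C\delta'$, and
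$$\|B_yx-B_xx\|_{1/2}\le C\delta'\|x-y\|_{1/2}, \tag{5.3}$$
$$|\langle\lambda,B_yv-B_xv\rangle|\le C\delta'\|x-y\|_{1/2}\|v\|_U\qquad(v\in U). \tag{5.4}$$

*Proof.* Write $x_i=(\chi_i,z_i)$ and $y_i=(\tilde\chi_i,\tilde z_i)$. We have $\nabla\pi_x=((\nabla\chi_2)\circ\pi_x)^{-1}\nabla\chi_1$, and likewise for $y$. Put $\pi_t=\pi_x+t(\pi_y-\pi_x)$ for $0\le t\le1$. For small $\delta_0$, Lemma 5.4 gives
$$\|\nabla\pi_t-I\|_{\mathcal M}+\|n_x-\mathbf e_3\|_{\mathcal M}+\|n_y-\mathbf e_3\|_{\mathcal M}\le C\delta'.$$
This implies the bound on $B_y$. It also implies the bound on the gradient of $B_xx=z_1-z_2\circ\pi_x$.

We will use the identity
$$f\circ\pi_y-f\circ\pi_x=\Big(\int_0^1(\nabla f)\circ\pi_t\,dt\Big)(\pi_y-\pi_x). \tag{5.5}$$
It holds almost everywhere for Lipschitz $f$, by mollification, because the maps $\pi_t$ are uniformly bi-Lipschitz.

*The pairing.* Take $f=\chi_2$ in (5.5). The left side equals $(\chi_2-\tilde\chi_2)\circ\pi_y+\tilde\chi_1-\chi_1$. The matrix on the right is within $C\delta'$ of $I$ in $\mathcal M$, so its inverse is bounded in $\mathcal M$. Therefore
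$$\|\pi_y-\pi_x\|_{1/2}\le C\|x-y\|_{1/2}. \tag{5.6}$$

*The gap.* We have $x_1-x_2\circ\pi_x=(B_xx)\,\mathbf e_3$ and $n_y\cdot\mathbf e_3=1$. Hence
$$B_yx-B_xx=-\Big(\int_0^1n_y^\top(\nabla x_2)\circ\pi_t\,dt\Big)(\pi_y-\pi_x).$$
Since $\mathbf e_3^\top I_0=0$, the factor in parentheses has norm at most $C\delta'$ in $\mathcal M$. With (5.6), this proves (5.3).

*The traction.* By density we may take $v$ smooth. Split
$$B_yv-B_xv=(n_y-n_x)\cdot(v_1-v_2\circ\pi_y)-n_x\cdot(v_2\circ\pi_y-v_2\circ\pi_x).$$
The normal is a smooth function of the gradient of side 1. By the mean value formula and Lemma 5.4(ii), $n_y-n_x=H\,\nabla(y_1-x_1)$ for a tensor $H$ bounded in $\mathcal M$. Thus $\|n_y-n_x\|_{-1/2}\le C\|x-y\|_{1/2}$. Also $\|\lambda(v_1-v_2\circ\pi_y)\|_{1/2}\le C\delta'\|v\|_U$. This bounds the contribution of the first term.

For the second term, use (5.5) with $f=v_2$, and write
$$(\nabla v_2)\circ\pi_t=\nabla(v_2\circ\pi_t)\,(\nabla\pi_t)^{-1}.$$
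The right side has $H^{-1/2}$ norm at most $C\|v\|_U$. It is paired with $\lambda\,n_x\otimes(\pi_y-\pi_x)$, whose $H^{1/2}$ norm is at most $C\delta'\|x-y\|_{1/2}$ by (5.6). This proves (5.4). ∎

*Proof of Theorem 5.3.* Let $\delta\le\delta_0/2$. We first estimate one step with any frozen geometry $y$ satisfying $|y|_G\le2\delta$. Write $u,\lambda,x,g$ for the exact solution at $t_{k+1}$.

The step is (2.4) with $B=B_y$, $F_h=F(t_{k+1})$ and $f_h=B_yx[t_{k+1},0]$, so it has a unique solution. The exact solution satisfies (2.3) with the same $B$, with the load $F_h+\langle\lambda,(B_x-B_y)\cdot\rangle$, and with $f=g-B_yu$. Note that $f-f_h=B_xx-B_yx$.

We apply Lemma 2.3. The first three terms of $\eta$ are at most $CLh$, by Lemma 2.2 with $\alpha=\frac12$ and by $\|u-R_hu\|_U\le CLh$. The last two are at most $C\delta\|x-y\|_{1/2}$, by (5.4) and (5.3). Define
$$e_{k+1}=\|x_h^{k+1}-x\|_{1/2}+\|u_h^{k+1}-u\|_U+\|\lambda_h^{k+1}-\lambda\|_{-1/2}.$$
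With the trace inequality we obtain
$$e_{k+1}\le C_1\big(Lh+\delta\|x-y\|_{1/2}\big), \tag{5.7}$$
where $C_1\ge1$ does not depend on $\delta$.

Now fix
$$\delta=\min\Big\{\frac{\delta_0}2,\ \frac1{2C_1(1+C_2^2)}\Big\},\qquad C_0=\frac{C_1C_2}\delta,\qquad b_k=\frac{\delta\,\ell_k^{3/2}}{C_2}.$$
Put $e_0=\|x_h^0-x(0)\|_{1/2}$. We claim that $e_k\le b_k$ for all $k$. For $k=0$ this follows from (5.1).

Suppose $e_k\le b_k$, and let $y=S_{\ell_k}x_h^k$. Lemma 5.5 and Assumption 5.2 give
$$|y|_G\le2\delta,\qquad\|y-x(t_{k+1})\|_{1/2}\le(1+C_2^2)\,b_k+L\tau_k.$$
So (5.7) applies, and by (5.1),
$$e_{k+1}\le\tfrac12b_k+C_1L(h+\tau_k)\le b_{k+1}.$$
This proves the claim. Since $b_k\le\ell_k^{3/2}$, the theorem follows. ∎

**Remark 5.7.** Assumption 5.2 allows partial contact. At a Hertzian edge, $\lambda$ and $\nabla x$ behave like the square root of the distance to a smooth curve. Such functions have $L^4$ increments of order $|Z|^{3/4}$, so they lie in $\mathcal M$ by (5.2). Their second differences are of order $|Z|$ in $L^2$, which gives $|x|_B<\infty$.

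We do not prove that general smooth data produce such a solution. However, any surfaces and pressure that satisfy complementarity and the stated surface bounds arise from some $L^2$ body force. Indeed, the trace theorem extends their Dirichlet and traction data to an $H^2$ displacement. The assumption also holds for the steady sliding of Section 3 when $p\le\delta$, at any speed.

## 6. Computational cost

A filtered step has the same algebraic form as a step in [1]. The stiffness matrix $\mathsf K$ is unchanged. Each row of the constraint matrix $\mathsf J$ still involves a bounded number of surface nodes, because $\pi_y$ is uniformly bi-Lipschitz. The IP systems therefore retain the form $\mathsf K+\mathsf J^\top\mathsf D\mathsf J$ for which AMGF was designed. The added work is a convolution of the surface coordinates, together with mortar integration for the filtered pairing.

The difference lies in the number of steps. By Theorem 3.1, stable unfiltered sliding over a unit distance requires at least a constant times $\theta/h$ equal steps. This holds whatever accuracy is wanted. For fixed materials and $n\sim h^{-3}$ unknowns, the total work is then at least of order $n^{4/3}$, even with an optimal QP solver. The filtered scheme can reach the final state much sooner.

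**Corollary 6.1 (number of quadratic programs).** Let Assumption 5.2 hold with the $\delta$ of Theorem 5.3. Suppose $h\le1/(4C_0L)$ and $\|x_h^0-x(0)\|_{1/2}\le1/C_0$. Then the filtered scheme approximates the solution at time $T$ with error at most $(1+2C_0L)h$, using
$$\lceil4C_0LT\rceil+\lceil\log_2(1/h)\rceil$$
quadratic programs.

*Proof.* Advance to time $T$ with $\ell_k=1$ and steps of length at most $1/(4C_0L)$. This satisfies (5.1). Then hold the load fixed, so that $\tau_k=0$, and choose the widths with equality in (5.1). After $j$ further steps, $\ell^{3/2}\le2^{-j}+2C_0Lh$. Take $j=\lceil\log_2(1/h)\rceil$. ∎

## 7. Conclusions

For periodic elastic layers, the number of steps in the incremental slip scheme cannot be chosen independently of the mesh. At small pressure, the frozen normal imposes a Courant condition weighted by the compliance of the body that supplies it. In the small-slope limit, it can make the computed force diverge after two sliding steps from smooth data. Filtering the frozen geometry removes the condition for small regular solutions, while keeping one convex QP per step and first-order accuracy.

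The negative results concern one unfiltered QP per step. They do not address schemes that predict the slip or iterate each step to convergence. The convergence theorem assumes a regular exact solution and exact integration, and its constants are not explicit. We report no computations. Natural next steps are a computable rule for the filter width, and extensions to strongly curved interfaces and nonlinear materials.
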